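# Exact solutions of the Quantum Information Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find global optima of the quantum information bottleneck objective, over all channels with outputs of any dimension, for three families of quantum data built from a Haar random pure state. The optimal encoders discard copies, clone them, or apply the complement of a cloner. For the corresponding quantum-limited Gaussian sources we determine the entire information curve at every finite energy, and show that Gaussian channels attain it. We also exhibit classical inputs with quantum labels for which an optimal encoder retains $(1-\epsilon)\log d-O(1)$ nats of relevant information at rate $\log d$, while every classical encoder needs rate $\Omega(d^{\epsilon})$. The optimality proofs rest on a sharp nonlinear strengthening of strong subadditivity for bosonic states.

## I. Introduction

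The information bottleneck [1] asks for an encoding that keeps as much as possible about a label while remembering as little as possible about the input. Its quantum version (QIB) was developed in [2–4], and it gives the rate region for source coding with a quantum helper [4, 5]. Çatlı and Wiebe [6] proposed it as a training objective for quantum neural networks and gave algorithms for estimating its value and gradient. This leaves two basic questions. Which channel should a perfectly trained network implement? How much does it gain by being quantum?

Classically, intuition about the first question comes from exact solutions for binary [7] and Gaussian [8] data. The quantum problem is harder because the output dimension cannot be bounded. There is a qubit source whose optimum is attained in no finite dimension [9, 10], so a numerical search at fixed dimension does not certify optimality. The exact solutions known to us are degenerate ones, such as a pure joint state, where the two terms of the objective coincide [4]. On the second question, quantum advantages have been seen numerically [2] and proved at fixed output dimension [11].

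The closest earlier results are entropy inequalities. Sharp bounds without a quantum memory are known for symmetric states [12] and for bosonic modes [13, 14], but they constrain only encoders with classical outputs. With a quantum memory, the conditional entropy power inequality [15] and its Wehrl version [16] are available. These are saturated asymptotically, at infinite energy.

We answer both questions for data built from an unknown pure state or coherent state. For example, suppose that the input is $n$ copies of a random state $\psi$ and the label is $\psi$ itself. We prove that keeping $t$ of the copies is exactly optimal among all channels. In finite dimensions we obtain a bound at every rate, which is attained at a discrete set of rates. For Gaussian data it is attained at every rate, giving a quantum counterpart of [8].

Section II defines the sources and their candidate optimal curves. Section III proves the entropy inequality. Section IV derives the optimal encoders and the separation from classical encoders, and Section V concludes. Two analytic arguments appear in the appendices.

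## II. Information Bottlenecks

### A. The objective

Logarithms are natural and $H$ is the von Neumann entropy. A source is a state $\rho_{XY}$ of an input $X$ and a label $Y$, and $R$ purifies $\rho_X$. For a classical input, $R$ is a copy of $X$.

**Definition 1 (QIB objective [3, 6]).** For a channel $\Phi:X\to W$ and $\beta\in[0,1]$,
$$\mathcal L[\Phi]=\beta\, I(R;W)-(1-\beta)\,I(W;Y).$$
We call $I(R;W)$ the *rate* and $I(W;Y)$ the *relevant information*.

We use two standard facts. First, every extension $\rho_{RW}$ of $\rho_R$ is produced by some channel on the purifying system $X$. Second, a bound $I(W;Y)\le F(I(R;W))$ with $F$ nondecreasing need only be proved for finite-dimensional $W$. Indeed, truncating $W$ does not increase the rate, and mutual information is lower semicontinuous.

### B. Three families of sources

Fix $d\ge2$. For real $t\geq 0$ put
$$G(t)=\sum_{i=1}^{d-1}\log(1+t/i),$$
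so that $G(N)=\log\dim\mathrm{Sym}^N(\mathbb C^d)$ for integer $N$. Define
$$I_k(t)=G(k)+G(t)-G(k+t),\qquad C_n(t)=G(n)+G(t)-G(n-t),$$
with limits $I_\infty(t)=C_\infty(t)=G(t)$.

Let $\Omega_N$ be the maximally entangled state between the symmetric subspace of $N$ qudits and a system $T_N\cong\mathrm{Sym}^N(\mathbb C^d)$. Any $m$ of the qudits are in the state $\int\psi^{\otimes m}d\psi$, where $d\psi$ is the Haar measure, and have entropy $G(m)$. Hence
$$I(t\text{ qudits};\,k\text{ other qudits})=I_k(t),\qquad I(t\text{ qudits};\,T_N)=C_N(t).\tag{1}$$

**Definition 2.** The sources and their candidate curves are as follows.

| Source | State | Input $X$ | Label $Y$ | Curve (rate, relevant information) |
|---|---|---|---|---|
| A | $\Omega_{n+k}$ | $n$ qudits | the other $k$ qudits | $(C_n(t),I_k(t))$, $0\le t\le n$ |
| B | $\Omega_{n+k}$ | $n$ qudits | $T_{n+k}$ | $(C_n(t),C_{n+k}(t))$, $0\le t\le n$ |
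| C | $\Omega_n$ | $T_n$ | $k<n$ qudits | $(I_n(t),I_k(t))$, $t\ge0$, and $(C_t(n),C_t(k))$, $t\ge n$ |

The two branches for source C meet at $t=\infty$. In source A we also allow $k=\infty$, meaning that the label is the classical variable $\psi$, or $n=\infty$, meaning that the input is. In each case $F$ denotes the function whose graph is the curve.

The *Gaussian sources* are defined by the same table with positive real $n,k$. Now $\Omega_N$ is a two-mode squeezed vacuum with $N$ mean photons in each arm. One arm is $T_N$. The other is divided on beam splitters, and "$m$ qudits" means a part with $m$ mean photons. The function $G$ becomes
$$g(t)=(t+1)\log(t+1)-t\log t,$$
and (1) continues to hold. For example, source A is the mixture of coherent states $|\sqrt n\alpha\rangle\otimes|\sqrt k\alpha\rangle$ over a standard complex Gaussian $\alpha$, which replaces $\psi$ in the classical cases. In sources A, B and C the label is obtained from $R$ by a phase conjugator, an amplifier and an attenuator, respectively. These are the three kinds of quantum-limited phase-insensitive channel.

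**Lemma 3.** For all of these sources, $F$ is continuous, increasing and concave.

The proof is in Appendix A.

## III. A Sharp Entropy Inequality

Weak monotonicity, which is equivalent to strong subadditivity, says that $H(A|W)+H(A|V)\ge0$. We view it as the positivity of a Gram matrix of two vectors, and strengthen it by adding a third. The resolvent representation below is the standard variational approach to relative entropy [17, 18]. The pairing of two of the vectors is related to the operator proof of weak monotonicity in [19].

Fix a basis of $A$. Write a vector as $\Psi=\sum_i|i\rangle_A\otimes\Psi_i$ and an operator as $o=\sum_{l,j}|l\rangle\langle j|_A\otimes o_{lj}$. Let $v(o)$ be the vector with components
$$v(o)_{ijl}=(o_{lj})^\dagger\,\Psi_i,$$
and let $S$ exchange the indices $i$ and $j$.

**Lemma 4.** Let $\Psi$ be a pure state of finite-dimensional systems $AWVE$. Suppose that an operator $z$ on $AE$ satisfies $z\Psi=\Psi$ and $Sv(z)=v(z)$, and that $\tau=\|v(z)\|^2\neq1$. Then
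$$\big(\tau e^{H(A|W)}-1\big)\big(\tau e^{H(A|V)}-1\big)\ge(\tau-1)^2,\tag{2}$$
and both factors are positive.

*Proof.* **Step 1: a quadratic representation of conditional entropy.** Let $p_\mu,\phi_\mu$ be the nonzero eigenvalues and the corresponding eigenvectors of $\rho_{AW}$. Let $q_\nu,\chi_\nu$ be those of $\sigma=\mathbb 1_A\otimes\rho_W$. Let $Z$ be the random variable equal to $q_\nu/p_\mu$ with probability $p_\mu|\langle\chi_\nu|\phi_\mu\rangle|^2$. Then $\mathbb E\log Z=H(A|W)$.

For $s>0$ define $h(s)>0$ by
$$\frac1{h(s)+s}=\mathbb E\,\frac1{Z+s}.$$
The integral formula for the logarithm gives, for every $c>0$,
$$H(A|W)-\log c=\int_0^\infty\Big(\frac1{c+s}-\frac1{h(s)+s}\Big)ds.\tag{3}$$
By Cauchy–Schwarz,
$$h(s)=\min_{f:\ \mathbb Ef(Z)=1}\ \big\{\mathbb E[Zf(Z)^2]+s\operatorname{Var}f(Z)\big\},$$
with minimizer $f(Z)=(h(s)+s)/(Z+s)$. In particular, the continuous function $h$ is nondecreasing. For this minimizer put
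$$x=\sum_{\mu,\nu}f(q_\nu/p_\mu)\,|\chi_\nu\rangle\langle\chi_\nu|\phi_\mu\rangle\langle\phi_\mu|,\qquad x_\perp=x\Psi-\Psi.$$
Direct substitution gives
$$\langle\Psi,x\Psi\rangle=1,\qquad\|x_\perp\|^2=\operatorname{Var}f(Z),\qquad\|v(x)\|^2=\operatorname{Tr}(\sigma xx^\dagger)=\mathbb E[Zf(Z)^2].$$
Thus $\|v(x)\|^2+s\|x_\perp\|^2=h(s)$.

The same construction on $AV$, with parameter $1/s$, gives a function $\tilde h$ and an operator $y$ with $\langle\Psi,y\Psi\rangle=1$ and $\|v(y)\|^2+s^{-1}\|y_\perp\|^2=\tilde h(1/s)$.

**Step 2: the Gram matrix.** If the blocks of $o$ and $o'$ act on different systems, then
$$\langle v(o),Sv(o')\rangle=\sum_{i,j,l}\langle\Psi_i,\,o_{lj}(o'_{li})^\dagger\Psi_j\rangle=\sum_{i,j,l}\langle o'_{li}\Psi_i,\,o_{lj}\Psi_j\rangle=\langle o'\Psi,o\Psi\rangle.$$
Consider the three vectors
$$v(x)\oplus\sqrt s\,x_\perp,\qquad Sv(y)\oplus(-y_\perp/\sqrt s),\qquad v(z)\oplus0.$$
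We have $\langle y\Psi,x\Psi\rangle=1+\langle y_\perp,x_\perp\rangle$, $z\Psi=\Psi$ and $v(z)=Sv(z)$. The real part of their Gram matrix is therefore
$$\begin{pmatrix}h(s)&1&1\\1&\tilde h(1/s)&1\\1&1&\tau\end{pmatrix}\succeq0.$$
Multiplying its determinant by $\tau$ gives
$$(\tau h(s)-1)(\tau\tilde h(1/s)-1)\ge(\tau-1)^2>0.$$
The $2\times2$ principal minors show that both factors are positive. Equivalently,
$$h(s)>\frac1\tau,\qquad \frac1{\tilde h(1/s)}\le M(h(s)),\qquad\text{where } M(h)=\frac{\tau h-1}{h+\tau-2}.\tag{4}$$
For $h>1/\tau$ we have $h+\tau-2>0$. Also $0<M(h)\le h$, because $h-M(h)=(h-1)^2/(h+\tau-2)$.

**Step 3: integration over $s$.** Put $h_0=e^{H(A|W)}$ and
$$b(s)=\frac1{h_0+s}-\frac1{h(s)+s}.$$
By (3), $\int_0^\infty b=0$, so $h(s_0)=h_0$ for some $s_0>0$. In particular $h_0>1/\tau$.

Apply (3) to $AV$ with $c=1/M(h_0)$, substitute $s\to1/s$, and use (4). This gives
$$\begin{aligned}H(A|V)+\log M(h_0)&=\int_0^\infty\Big(\frac1{s+1/\tilde h(1/s)}-\frac1{s+M(h_0)}\Big)ds\\&\ge\int_0^\infty\Big(\frac1{s+M(h(s))}-\frac1{s+M(h_0)}\Big)ds\\&=-\int_0^\infty K(s,h(s))\,b(s)\,ds,\end{aligned}$$
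where
$$K(s,h)=\frac{(\tau-1)^2}{(h_0+\tau-2)(h+\tau-2)}\cdot\frac{h_0+s}{M(h_0)+s}\cdot\frac{h+s}{M(h)+s}.$$
The function $K$ is nonincreasing in $s$ because $M(h)\le h$. It depends on $h$ through the ratio $(h+s)/(\tau h-1+s(h+\tau-2))$, whose derivative has numerator $-(1+s)^2$. So $K$ is also decreasing in $h$.

Let $K_0=K(s_0,h_0)$. For $s\le s_0$ we have $b(s)\le0$ and $K(s,h(s))\ge K_0$. For $s\ge s_0$ both inequalities reverse. Hence $\int Kb\le K_0\int b=0$. It follows that $e^{H(A|V)}\ge1/M(h_0)$, which is (2). ∎

To apply the lemma, define the decreasing function
$$\Delta(t)=G(t+1)-G(t)=\log\Big(1+\frac{d-1}{t+1}\Big),\qquad t\ge0,$$
and the increasing function
$$\varphi(u)=\log\frac{de^u-1}{e^u+d-2},\qquad u>-\log d.$$
Substitution shows that
$$\varphi(\Delta(t))=\Delta(t+1),\qquad\varphi(-\Delta(t+1))=-\Delta(t).\tag{5}$$

**Corollary 5.** If two qudits $AB$ are supported on their symmetric subspace, then every finite-dimensional extension satisfies
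$$H(A|BW)\le\varphi(H(A|W)).$$

*Proof.* Purify with $V$, take $E=B$, and let $z$ be the swap of $A$ and $B$. Write $\Psi=\sum_{i,j}|ij\rangle_{AB}\otimes\Psi_{ij}$. Then $v(z)_{ijl}=|l\rangle_B\otimes\Psi_{ij}$ is symmetric in $i,j$, and $\tau=d$. Apply (2) and $H(A|BW)=-H(A|V)$. ∎

Since $\varphi(u)<u$ for $u\ne0$, this strictly strengthens strong subadditivity on these states.

**Corollary 6.** In $\Omega_{N+1}$, apply any isometry $\mathrm{Sym}^N(\mathbb C^d)\to W\otimes V$ to $N$ qudits, with $W,V$ finite-dimensional. Let $A$ be the remaining qudit. Then $H(A|W)=\Delta(t)$ and $H(A|V)=\Delta(t')$ for some $t,t'\ge0$ with $t+t'\le N$.

*Proof.* Take $E=T_{N+1}$, and let $a_i^\dagger$ be the bosonic creation operators on $\bigoplus_mT_m$. Expanding in occupation numbers, and suppressing the isometry, gives $\Psi_i=a_i^\dagger\Omega_N/\sqrt{N+d}$.

Put $z_{lj}=a_ja_l^\dagger/(N+d+1)$. Since $\sum_ja_ja_j^\dagger=m+d$ on $T_m$, we have $z\Psi=\Psi$. Moreover,
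$$v(z)_{ijl}=\frac{a_la_j^\dagger a_i^\dagger\Omega_N}{(N+d+1)\sqrt{N+d}},\qquad\tau=\frac{N+2}{N+d+1}<1,$$
and this vector is symmetric in $i,j$. By Lemma 4 both conditional entropies are positive. They are at most $\log d=\Delta(0)$, so $t,t'\geq 0$ exist. Finally,
$$\tau e^{\Delta(t)}-1=(1-\tau)\,\frac{N+1-t}{t+1}.$$
Thus (2) reads $(N+1-t)(N+1-t')\ge(t+1)(t'+1)$, which is $t+t'\le N$. ∎

## IV. Global Optima of the QIB Objective

### A. Finite-dimensional sources

First we describe how a channel on $\psi^{\otimes n}$ divides information between its output and its environment. Write $A^m=A_1\cdots A_m$ for $m$ further copies of $\psi$. We will use the telescoping identity
$$\sum_{m\ge0}[\Delta(a+m)-\Delta(a'+m)]=G(a')-G(a).\tag{6}$$

**Lemma 7.** Apply an isometry $X\to WV$ to $X=\psi^{\otimes n}$, with $W,V$ finite-dimensional. There are nonnegative, nondecreasing sequences $w_m,v_m$ such that $w_m+v_{m'}\le n$ for all $m,m'$, and
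$$I(A^k;W)=\sum_{m<k}[\Delta(m)-\Delta(w_m+m)],\qquad I(\psi;W)=\lim_{k\to\infty}I(A^k;W).\tag{7}$$
When $X$ is regarded as $n$ of the qudits of $\Omega_{n+k}$, we also have
$$Q_k:=I(T_{n+k};W)=I(\psi;W)+\sum_{m\ge k}[\Delta(v_m+m)-\Delta(n+m)].\tag{8}$$

*Proof.* Define the sequences by
$$H(A_{m+1}|A^mW)=\Delta(w_m+m),\qquad H(A_{m+1}|A^mV)=\Delta(v_m+m).$$
Apply Corollary 6 with $N=n+m+m'$, giving $m$ extra qudits to $W$ and $m'$ others to $V$. This shows that the sequences are well defined, that $w_0,v_0\ge0$, and that $w_m+v_{m'}\le n$. Corollary 5 and (5) show that they are nondecreasing. The first formula in (7) is the chain rule.

The state on $T_{n+k}A^kWV$ is pure, so
$$\begin{aligned}Q_k&=G(n+k)+H(W)-H(A^kV)\\&=G(n+k)-G(k)+H(W)-H(V)+I(A^k;V).\end{aligned}\tag{9}$$
The first line gives $Q_k-Q_{k+1}=\Delta(v_k+k)-\Delta(n+k)$.

Measuring $T_N$ with the POVM $e^{G(N)}\bar\psi^{\otimes N}d\psi$ yields a Haar random $\psi$ and leaves the qudits in $\psi^{\otimes N}$. By data processing,
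$$I(T_{n+k};W)\ge I(\psi;W)\ge I(A^k;W),$$
and likewise for $V$. By (9) and its counterpart for $V$, the two gaps between the outer terms sum to $2[G(n+k)-G(k)]$, which tends to zero. Hence $Q_k$ and $I(A^k;W)$ both tend to $I(\psi;W)$. This proves (7) and (8). ∎

**Theorem 8.** For the qudit sources A, B and C, including the cases with a classical input or label, every channel satisfies
$$I(W;Y)\le F\big(I(R;W)\big).$$
At each integer $t$ the corresponding point of the curve is attained:

- For A and B, keep $t$ input qudits. For a classical input, prepare $\psi^{\otimes t}$.
- For C, use the complement of the $n\to n+t$ universal cloner [20] on the first branch, and the $n\to t$ universal cloner on the second.

Each such encoder is a global minimizer of $\mathcal L$ when $\beta/(1-\beta)$ is the slope of $F$ at that point.

*Proof.* In each case we show that relevant information above its value at parameter $t$ forces a rate above its value at $t$.

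**Source C.** Here $R=A^n$ and $Y=A^k$. Put $u_m=H(A_{m+1}|A^mW)$ for $0\le m<n$. Corollary 5 gives $u_{m+1}\le\varphi(u_m)$. Put $u_m^*=\Delta(t+m)$ on the first branch and $u_m^*=-\Delta(t-m-1)$ on the second. By (5), $u^*_{m+1}=\varphi(u_m^*)$. We have
$$I(A^j;W)=G(j)-\sum_{m<j}u_m,$$
and replacing $u_m$ by $u_m^*$ gives $I_j(t)$ or $C_t(j)$, respectively.

Suppose that $\sum_{m<k}u_m<\sum_{m<k}u_m^*$. Then $u_m<u_m^*$ for some $m<k$. Since $\varphi$ is increasing, the same holds for every later $m$. Hence $\sum_{m<n}u_m<\sum_{m<n}u_m^*$, as required. The point $t=\infty$ follows by continuity.

**Source A with $n=\infty$.** Suppose that $I(A^k;W)>I_k(t)$, and choose $t'>t$ for which this still holds. The preceding argument applies to every extension of $A^N$. Thus $I(\psi;W)\ge I(A^N;W)>I_N(t')$ for all $N>k$. In the limit, $I(\psi;W)\ge G(t')>G(t)$.

**Source A with finite $n$.** Apply Lemma 7 to a Stinespring isometry of $\Phi$, noting that $I(R;W)=Q_0$. Suppose that $I(W;Y)>I_k(t)$, where $k$ may be infinite. By (7), $w_m>t$ for some $m<k$, and therefore for every later $m$. It follows that $I(\psi;W)>G(t)$ and that $v_m<n-t$ for all $m$. By (8) and (6),
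$$Q_0>G(t)+G(n)-G(n-t)=C_n(t).$$

**Source B.** Suppose that $Q_k>C_{n+k}(t)$. If $v_k\ge n-t$, then $w_m\le t$ for all $m$, and $v_m\ge n-t$ for $m\ge k$. Equations (6)–(8) would then give $Q_k\le C_{n+k}(t)$. So $v_m<n-t$ for all $m\le k$, and
$$Q_0>C_{n+k}(t)+\sum_{m<k}[\Delta(n-t+m)-\Delta(n+m)]=C_n(t).$$

**Attainment.** For A and B, use (1). For C, extend $R$ either by the other $t$ qudits of $\Omega_{n+t}$ or by the system $T_t$ of $\Omega_t$, and again use (1). These are the extensions produced by the stated cloning maps. The claim about $\mathcal L$ follows because the concave function $F$ lies below its tangent lines. ∎

For sources A and B with finite $n$, the optimal encoders are partial traces, so they belong to the network model of [6]. At these values of $\beta$, no ancillas or additional width can improve on them.

### B. Gaussian sources

Beam splitters can divide a mode in any proportion, so the restriction to integer $t$ disappears.

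**Theorem 9.** For the Gaussian sources A, B and C, including the cases with a classical input or label,
$$\max_{\Phi:\ I(R;W)\le r}I(W;Y)=F(r)$$
at every rate $r$ on the curve. The maximum is over all channels, Gaussian or not. The following encoders attain it:

- For A and B, use a beam splitter of transmissivity $t/n$. For a classical input, prepare $|\sqrt t\,\alpha\rangle$.
- For C, use a quantum-limited phase conjugator on the first branch and a quantum-limited amplifier on the second, each with $t$ mean output photons. Where the branches meet, use heterodyne detection.

Attainment follows from (1) and its limits. The converse is proved in Appendix B by applying Theorem 8 to the photon-number sectors of many copies.

The theorem also solves any product of these sources, with different parameters in different modes. As in the additivity argument of [4], for two independent sources we have
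$$\begin{aligned}I(R_1R_2;W)&=I(R_1;W)+I(R_2;WR_1),\\ I(Y_1Y_2;W)&\le I(Y_1;W)+I(Y_2;WR_1).\end{aligned}$$
Thus $\mathcal L$ is minimized by encoding each mode separately at the same $\beta$.

### C. Comparison with classical encoders

We now take a classical input and restrict the output to a classical variable $U$ with an arbitrary alphabet. We use the theorem of De Palma, Trevisan and Giovannetti [13]: a one-mode state of entropy $x$, sent through a pure-loss channel of transmissivity $\lambda$, has output entropy at least $f_\lambda(x)=g(\lambda g^{-1}(x))$.

**Lemma 10.** Let $\alpha$ be a standard complex Gaussian and let $Y$ be in the state $|\sqrt\kappa\,\alpha\rangle$. Every classical encoding $U$ of $\alpha$ with rate $r$ satisfies
$$I(U;Y)\le g(\kappa)-g(\kappa e^{-r})\le\kappa\log(1+1/\kappa)\,r.$$

*Proof.* The function $f_\lambda$ is increasing and convex. Indeed, its derivative at $g(y)$ is $\lambda g'(\lambda y)/g'(y)$. This increases with $y$ because $-yg''(y)/g'(y)=1/[(y+1)\log(1+1/y)]$ is increasing.

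For $L>\kappa$, let $Y_L$ be in the state $|\sqrt L\alpha\rangle$. Data processing gives $H(Y_L|U)\ge g(L)-r$. Apply [13] for each value of $U$, and then Jensen's inequality. For large $L$ this gives $H(Y|U)\ge f_{\kappa/L}(g(L)-r)$, and the right side tends to $g(\kappa e^{-r})$. The second inequality holds because $yg'(y)$ is increasing. ∎

**Theorem 11.** Let the input be the classical description of a Haar random state $\psi$ in dimension $d$, and let the label be $\psi^{\otimes k}$ with $1\le k\le d$. At rate $\log d$, the optimal quantum encoder has relevant information
$$\log\frac{d(k+1)}{d+k}.$$
Every classical encoder satisfies
$$I(U;Y)\le\frac{14k}{d}\log\Big(1+\frac d{2k}\Big)\,I(U;\psi).$$
In particular, fix $\epsilon\in(0,1)$ and take $k=\lceil d^{1-\epsilon}\rceil$. The quantum encoder retains at least $(1-\epsilon)\log d-\log2$ nats, and a classical encoder needs rate $\Omega(d^\epsilon)$ to match it.

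*Proof.* The quantum value is Theorem 8 at $t=1$.

For the classical bound, realize $\psi$ as the direction of a standard Gaussian vector $\alpha\in\mathbb C^d$. Put $\kappa=2k/d$ and $\eta=\kappa\log(1+1/\kappa)$, and prepare modes $B_i$ in the states $|\sqrt\kappa\,\alpha_i\rangle$. Independence, data processing and Lemma 10 give
$$I(U;B^d)\le\sum_iI(U\alpha^{i-1};B_i)\le\eta\sum_iI(U\alpha^{i-1};\alpha_i)=\eta\, I(U;\psi).$$
Measure the total photon number $J$ of $B^d$. The outcome is independent of $(\psi,U)$, and the remaining state is $\psi^{\otimes J}$. Hence $I(U;B^d)\ge\Pr[J\ge k]\,I(U;Y)$. The mean of $J$ is $2k$ and its variance is $d\kappa(\kappa+1)\le6k$. Cantelli's inequality gives $\Pr[J\ge k]\ge k/(k+6)\ge1/7$. ∎

## V. Conclusion

We have found global optima of the QIB objective for three families of symmetric sources, and the complete information curves of their Gaussian counterparts. These give exact benchmarks for training algorithms such as those of [6, 11]. They also show that a quantum bottleneck can reduce the rate exponentially, even when the input is classical and the classical competitor has unlimited memory.

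Several questions remain. For qudit sources between consecutive integers $t$, we have only shown that the optimum lies below $F$; time sharing places it on or above the chord. Gaussian sources with added thermal noise are not covered. Finally, our separation uses quantum labels, and it does not decide whether a quantum bottleneck can lower the rate when both input and label are classical.

## Appendix A: Proof of Lemma 3

In the qudit case $G'(t)=\sum_{i=1}^{d-1}(t+i)^{-1}$, and in the Gaussian case $G'(t)=\int_0^1(t+x)^{-1}dx$. In both cases $G'$ and $\gamma=-G''$ are positive, decreasing and log-convex. The curves are continuous, so it suffices to show that their slopes are positive and nonincreasing in the rate.

For source A the rate increases with $t$, and the slope is
$$s_A(t)=\frac{1-G'(t+k)/G'(t)}{1+G'(n-t)/G'(t)},$$
with $G'(\infty)=0$. The numerator is nonincreasing by log-convexity, and the denominator is nondecreasing. Also $0<s_A<1$ in the interior. For source B the slope is $1-s_A(n-t)$, which is therefore positive and nonincreasing.

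For source C the slopes on the two branches are
$$\frac{\int_0^k\gamma(t\pm x)\,dx}{\int_0^n\gamma(t\pm x)\,dx}.$$
On the first branch, with the plus sign, the rate increases with $t$, and log-convexity makes the slope nonincreasing in $t$. On the second branch the rate decreases with $t$ and the slope is nondecreasing in $t$. Both slopes tend to $k/n$ at the common point $(G(n),G(k))$. ∎

## Appendix B: Proof of the converse in Theorem 9

We resolve many copies of the source by photon number. A similar passage between number sectors and Gaussian modes is used in [21].

First let $n,k$ be finite, and take $W$ finite-dimensional. Apply $\Phi^{\otimes d}$ to $d$ copies of the source. The Fock space of $d$ modes is $\bigoplus_N\mathrm{Sym}^N(\mathbb C^d)$. The $N$-photon component of $d$ two-mode squeezed vacua is the qudit state $\Omega_N$. Conditioned on the output photon numbers, the beam splitters divide its $N$ qudits into two groups.

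Let $\mathbf N=(N_X,N_Y)$ be the total photon numbers of $X^d$ and $Y^d$. The state $\rho_{XY}^{\otimes d}$ commutes with $N_X+N_Y$ for source A, and with $N_X-N_Y$ for B and C. Dephasing $N_Y$ therefore turns it into a mixture, indexed by $\mathbf N$, of qudit sources of the same type.

This dephasing amounts to copying $N_Y$ coherently to a register and discarding that register, so it lowers $I(W^d;Y^d)$ by at most $2H(N_Y)$. Conditioning on $\mathbf N$ lowers it by at most a further $H(\mathbf N)$. Both photon numbers have mean $O(d)$, so these entropies are $O(\log d)$. Thus
$$d\,I(W;Y)\le I(W^d;Y^d|\mathbf N)+O(\log d).$$

Let $r_{\mathbf N}$ be the rate of $\Phi^{\otimes d}$ on the qudit source indexed by $\mathbf N$. Measuring the photon number of $R^d$ leaves $R^dX^d$ in $\Omega_{N_X}$, so data processing gives $\mathbb E\,r_{\mathbf N}\le d\,I(R;W)$. Let $F_{d,\mathbf N}$ be the curve of that qudit source, and extend all curves as constants beyond their maximal rates. Theorem 8 gives
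$$I(W;Y)\le\mathbb E\big[d^{-1}F_{d,\mathbf N}(r_{\mathbf N})\big]+o(1).\tag{10}$$

By Riemann sums,
$$\frac1d\sum_{i=1}^{d-1}\log\Big(1+\frac{dt}{i}\Big)\longrightarrow\int_0^1\log\Big(1+\frac tx\Big)dx=g(t),$$
locally uniformly in $t\ge0$. Suppose that $\mathbf N/d$ tends to its mean. Then the points of the rescaled qudit curves at parameter $dt$, and their endpoints, tend to the corresponding points of the Gaussian curve. The curves are monotone, and their limit is continuous and eventually constant. Hence $d^{-1}F_{d,\mathbf N}(dr)\to F(r)$ uniformly in $r\ge0$.

Each photon number is a sum of $d$ independent geometric variables, so $\mathbf N/d$ converges to its mean in $L^2$. The relevant information in any sector is at most $2\log\binom{N_X+d-1}{N_X}\le2(N_X+d)$. Atypical sectors therefore contribute $o(1)$ to (10). By Lemma 3 and Jensen's inequality,
$$I(W;Y)\le\mathbb E\,F(r_{\mathbf N}/d)+o(1)\le F(I(R;W))+o(1).$$
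Letting $d\to\infty$ proves the converse for finite $n,k$.

For a classical input, suppose that $I(W;Y)>I_k(t)$, and choose $t'>t$ for which this still holds. For $N>k$, the label is an attenuation of a mode $Y_N$ in the state $|\sqrt N\alpha\rangle$. The system $W$ extends the thermal state of $Y_N$, so the result for source C gives $I(\alpha;W)\ge I(Y_N;W)>I_N(t')$. In the limit, $I(\alpha;W)\ge g(t')>g(t)$.

For a classical label, heterodyne detection of $Y_k$ yields $\alpha$ plus independent noise of variance $1/k$. Lower semicontinuity then gives $I(\alpha;W)\le\liminf_kI(Y_k;W)$. If the rate is at most $C_n(t)$, the right side is at most $\lim_kI_k(t)=g(t)$. ∎
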